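# Block-to-Block Distribution Matching with Constant Error Propagation in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A block-to-block distribution matcher reversibly maps $m$ uniform bits to $n$ symbols that imitate a memoryless target $P$. For every fixed non-uniform $P$ with positive probabilities on a finite alphabet, a randomized zero-error matcher is constructed whose decoder turns any $k$ symbol errors into at most $Lk$ bit errors. The constant $L$ depends on $P$ only. The rate is $\mathbb H(P)-n^{-1/2+o(1)}$, the unnormalized informational divergence is at most $n^{-2}$, and encoding and decoding take polynomial time. A gap $\epsilon$ to the entropy therefore costs time polynomial in $1/\epsilon$, while the error propagation stays bounded as $\epsilon\to0$. The exponent $1/2$ is optimal among all zero-error matchers with vanishing divergence. The method also gives smooth compression at the entropy, with polynomial-time decompression, for every finite-alphabet memoryless source. The results are asymptotic and the constants are large.

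## I. Introduction

A distribution matcher converts data bits into symbols with prescribed statistics, for instance to shape the input of a noisy channel. The receiver undoes this conversion, and symbol errors that survive channel decoding can then multiply. Böcherer and Amjad [1] proposed block-to-block (b2b) matching in order to contain this *error propagation* at a reasonable complexity. A b2b matcher confines the damage to one block, but inside the block it can be severe.

For example, number the binary words of length five and weight two lexicographically, and use the first eight as code words. The decoder then maps

$$01001\mapsto 011,\qquad 01010\mapsto 100,$$

so exchanging two symbols flips every data bit. Longer blocks make this worse. In the simulations of [2], one error at the input of a constant composition dematcher [3] causes 507 bit errors on average, and the hierarchical design proposed there causes 13.4. Yet long blocks are needed to approach the entropy [4], [5]. The question left by [1] is thus whether a matcher can be close to the entropy, efficient, and insensitive to errors at the same time.

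The closest earlier result is in source coding. Montanari and Mossel [6] call a compressor *smooth* if it is Lipschitz in the Hamming distance. By Gallager's bound [7], linear maps with a fixed Lipschitz constant cannot reach the entropy of a biased binary source. It is shown in [6] that nonlinear sparse-graph codes reach the entropy for a dense set of memoryless sources. We know of no provably efficient decoder for these codes near the entropy, and exhaustive search takes time exponential in a power of the inverse gap. Efficient compression with local updates is developed in [8], with update costs that grow as the gap shrinks. Rate limits under a related stability constraint are studied in [9]. The zero-error matchers of [5] have vanishing informational divergence (I-divergence), but they are not designed to limit error propagation.

In this work, we show that the three goals are compatible for every non-uniform memoryless target. The key idea is that a linear map with a small circuit becomes smooth when each gate is masked by a uniform bit. We extract the masks smoothly from the transmitted sequence itself, so that they also carry data. The masks suffice only for $O(n)$ gates, so we develop a polarizing transform of linear size.

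Several ingredients are borrowed. Masking is a randomized encoding in the sense of [10], and hidden variables were used to evade Gallager's bound in [11]. The use of nonlinear balanced bits follows [6]. Source polarization and successive sampling are from [12], [13]. Large random kernels were used to approach the exponent $1/2$ in [14], and pruned polar codes with complexity $O(n\log\log n)$ appear in [15]. Chaining of blocks is discussed in [16].

Sec. II states the problem and the results, and Sec. III gives the converse. Sec. IV and Sec. V provide the extractor and the transform. The matcher is constructed in Sec. VI and analyzed in Sec. VII.

## II. Problem Statement

### A. Matching

Let $P$ be a distribution with positive probabilities on an alphabet $\mathcal Y$ of size $q\ge2$. The message $B^m$ is uniform on $\mathbb F_2^m$. An *encoder* is a possibly random map $f_n\colon\mathbb F_2^m\to\mathcal Y^n$ with output $\tilde Y^n=f_n(B^m)$. A *decoder* is a deterministic map $\varphi_n\colon\mathcal Y^n\to\mathbb F_2^m$. The pair is *zero-error* if $\varphi_n(f_n(b))=b$ for every message $b$ and every outcome of the encoder's coins.

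With $d$ denoting Hamming distance, a map $\varphi$ is *$L$-smooth* if

$$d(\varphi(y),\varphi(y'))\le L\,d(y,y')\qquad\text{for all }y,y'.$$

For a zero-error pair with an $L$-smooth decoder, every pattern of $k$ symbol errors causes at most $Lk$ bit errors.

### B. Main Results

**Theorem 1.** *Let $P$ be non-uniform. There is a constant $L=L(P)$ such that, for every sufficiently large $n$, there is a pair $(f_n,\varphi_n)$ with a random encoder and the following properties.*

1. *The pair is zero-error.*
2. *The decoder is $L$-smooth.*
3. *$\mathbb D(P_{\tilde Y^n}\Vert P^n)\le n^{-2}$.*
4. *$m\ge n\mathbb H(P)-n^{1/2+o(1)}$.*
5. *Both maps run in time polynomial in $n$, given a description of polynomial length. A randomized polynomial-time algorithm finds this description with probability $1-o(1)$ from $O(\log n)$ binary digits of $P$.*

*The polynomials depend on $P$. Fixing the coins suitably gives a deterministic one-to-one polynomial-time matcher with properties 1, 2, 4 and I-divergence at most $n^{1/2+o(1)}$.*

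In particular, the rate $\mathbb H(P)-\epsilon$ is reached at block length $\epsilon^{-2-o(1)}$.

**Theorem 2.** *For every $P$, there is a constant $L$ such that, for every sufficiently large $n$, some $L$-smooth map compresses $Y^n\sim P^n$ to at most $n\mathbb H(P)+n^{1/2+o(1)}$ bits with decompression error probability at most $n^{-2}$. Compression, decompression and design take polynomial time in the sense of property 5.*

### C. Conventions

Logarithms are binary, $n$ is sufficiently large, and

$$\ell:=\lceil\log n\rceil .$$

Implied constants may depend on $P$ but not on $n$.

To allow exact arithmetic, we design the code for a distribution $\hat P$ whose probabilities have $O(\log n)$ binary digits and which satisfies $\|\hat P-P\|_1\le n^{-6}$. Then $\hat P^n$ is within total variation distance $n^{-5}$ of $P^n$, and $n\mathbb H(\hat P)=n\mathbb H(P)+o(1)$. All probabilities of $\hat P$ are at least $p:=\frac12\min_aP(a)$. In Secs. IV–VI, the symbols $Y_i$ are iid according to $\hat P$.

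A *circuit* is acyclic and consists of XOR gates with at most two predecessors. We use two known facts.

- **(F1)** [17], building on [18]. For all $a,b$, one can sample in polynomial time a matrix $A\in\mathbb F_2^{b\times a}$, together with a circuit of size $O(a+b)$ for it, such that $Ax$ is uniform for each fixed $x\ne0$.
- **(F2)** The transposition principle. If a $b\times a$ matrix has a circuit of size $w$, then its transpose has one of size $O(w+a+b)$.

## III. Converse

The next proposition shows that the exponent in Theorem 1 is optimal and that the decoder cannot be linear.

**Proposition 1.** *Let $P$ be non-uniform, and consider zero-error pairs with $\mathbb D(P_{\tilde Y^n}\Vert P^n)\to0$. Then $(n\mathbb H(P)-m)/\sqrt n\to\infty$. If, in addition, $\mathcal Y=\mathbb F_2$ and $m=\Omega(n)$, then the decoders cannot be affine and $L$-smooth for a fixed $L$.*

*Proof:* By Pinsker's inequality, the total variation distance between $P_{\tilde Y^n}$ and $P^n$ tends to zero. Each output belongs to only one message, so $P_{\tilde Y^n}(y)\le2^{-m}$. The set

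$$\mathcal E=\{y\colon-\log P^n(y)\le m-\log n\}$$

has at most $2^m/n$ elements. Hence $P_{\tilde Y^n}(\mathcal E)\le1/n$, and $P^n(\mathcal E)\to0$. The self-information of a symbol has positive variance, so the central limit theorem gives the first claim.

The matrix of an $L$-smooth affine decoder has at most $Ln$ ones, so it has a row of weight at most $Ln/m$. The corresponding bit is uniform under $P_{\tilde Y^n}$. Under $P^n$, its distance from uniform is at least $\frac12|1-2P(1)|^{Ln/m}$, which does not tend to zero. ∎

## IV. Smooth Extraction of Uniform Bits

The masks will come from the following map. Its rate is small, but its error is exponentially small in its length.

**Proposition 2.** *There are $\lambda=O(\ell)$ and a $4$-smooth map $g\colon\mathcal Y^\lambda\to\mathbb F_2^\ell$ such that*

$$\ell-\mathbb H(g(Y^\lambda))\le n^{-12}.\tag{1}$$

*A table of $g$ can be found in randomized polynomial time.*

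*Proof:* Replace each symbol by the indicator of one fixed letter. This gives independent bits that take each value with probability between $p$ and $1-p$. We call them *source bits*.

*Step 1: Nearly balanced bits.* Let $J=\Theta(\ell)$ be a power of two, to be fixed in Step 2. Start with $W=0\in\mathbb F_2^J$, indexed from $0$. For $j=1,\dots,\log J$, perform the following round $\lceil2/p\rceil$ times. For each aligned interval of $2^j$ positions, read $j$ fresh source bits as an address in that interval. Overwrite the addressed bit $W_i$ by the value that is less probable under the current distribution of $W_i$, breaking ties arbitrarily. This value is a precomputed constant.

Let $\alpha_{i,j}$ be the probability that position $i$ is addressed in a round of level $j$, and put $\alpha_{i,0}=1$. The address of $i$ consists of its $j$ lowest binary digits, so

$$p\,\alpha_{i,j-1}\le\alpha_{i,j}\le(1-p)^j .$$

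A round replaces $\delta_i=|\Pr(W_i=1)-\frac12|$ by $|\delta_i-\alpha_{i,j}(\frac12+\delta_i)|$. If $\delta_i\le\alpha_{i,j}$, this inequality is preserved. Otherwise, $\delta_i$ decreases by at least $\alpha_{i,j}/2$. By induction, $\delta_i\le\alpha_{i,j}$ after level $j$. At the end,

$$\delta_i^2\le J^{-\beta},\qquad \beta:=\min\{\tfrac12,\,-2\log(1-p)\}.$$

At most $2\lceil2/p\rceil J$ source bits are read. Changing one of them changes one address, which affects only the old and the new position. Thus $W$ is a $2$-smooth function of the input.

*Step 2: Nearly uniform words.* Let $W'$ be an independent copy of $W$. Put $\xi_i=(-1)^{W_i+W_i'}$ and $S=\sum_i\xi_i$. Then $0\le\mathbb ES\le4J^{1-\beta}$, and each of the $O(J)$ source bits changes $S$ by at most $4$. The bounded differences inequality gives, for $t>0$,

$$\mathbb E\,e^{t|S|}\le2\exp\bigl(4tJ^{1-\beta}+C_0Jt^2\bigr),\tag{2}$$

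where $C_0$ depends only on $p$.

Let $c_k$ be the coefficient of $z^k$ in $\prod_i(1+\xi_iz)$. On the circle $|z|=t$, we have $|1+\xi_iz|^2\le\exp(2\xi_i\operatorname{Re}z+t^2)$. Cauchy's estimate therefore gives

$$|c_k|\le t^{-k}\exp(t|S|+Jt^2/2).\tag{3}$$

For $1\le k\le J$, choose $t=(k/J)^{1-\beta}$. Then $tJ^{1-\beta}\le k$ and $Jt^2\le k$. Let $I$ be a uniformly random set of $k$ positions. By (2), (3) and $\binom Jk\ge(J/k)^k$,

$$\mathbb E_I\Bigl[\bigl(\mathbb E_W(-1)^{\sum_{i\in I}W_i}\bigr)^2\Bigr]=\frac{\mathbb E\,c_k}{\binom Jk}\le\Bigl(\frac{C_1k}J\Bigr)^{\beta k},\tag{4}$$

where $C_1\ge1$ depends only on $p$.

Put $\omega=\lceil8/\beta\rceil$, and let $J$ be the least power of two with $J\ge4C_1\omega\ell$. Choose $\ell$ disjoint sets of $\omega$ positions uniformly at random. Let $Z\in\mathbb F_2^\ell$ list the parities of $W$ on these sets.

A character of weight $w$ in $Z$ is a parity on a uniformly random set of $\omega w$ positions. By (4), the corresponding Fourier coefficient of $P_Z$ has expected absolute value at most $(w/4\ell)^{4w}$. The sum over all nontrivial characters is at most

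$$\sum_{w=1}^{\ell}\Bigl(\frac{e\ell}w\Bigr)^w\Bigl(\frac w{4\ell}\Bigr)^{4w}\le\sum_{w=1}^{\ell}\Bigl(\frac w{4\ell}\Bigr)^{3w}\le\ell^{-3}\sum_{w\ge1}\frac{w^3}{64^{w}}\le\ell^{-3}.$$

By Markov's inequality and Fourier inversion, with probability at least $1-1/\ell$ the chosen sets satisfy

$$|2^\ell P_Z(z)-1|\le\ell^{-2}\qquad\text{for all }z.\tag{5}$$

Fix such sets. Since they are disjoint, $Z$ is $2$-smooth.

*Step 3: Correction by one flip.* Let $Q_j$ be the distribution of $Z$ after its first $j$ bits are replaced by independent uniform bits. With $e_j$ the $j$th unit vector, define

$$\Phi_j(z)=Q_{j-1}(z)-Q_j(z)=\tfrac12\bigl[Q_{j-1}(z)-Q_{j-1}(z+e_j)\bigr].$$

Then $\Phi_j(z+e_j)=-\Phi_j(z)$, and $|\Phi_j(z)|\le2^{-\ell}\ell^{-2}$ by (5). Given $Z=z$, flip at most one bit, choosing bit $j$ with probability $\max\{\Phi_j(z),0\}/P_Z(z)$. These probabilities sum to at most one. The net probability that leaves $z$ is

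$$\sum_j\Phi_j(z)=P_Z(z)-2^{-\ell},$$

so the result is exactly uniform.

To simulate this choice, read $O(\ell)$ fresh source bits, enough for each outcome to have probability at most $2^{-15\ell}$. For each $z$, cut the list of outcomes into $\ell+1$ consecutive ranges that approximate the desired probabilities within $2^{-15\ell}$. Let $g$ be the resulting word. Each value of $g$ has probability at most $2^{-\ell}+2^{-15\ell}$, which implies (1). Since $d(g,Z)\le1$ always, $g$ is $4$-smooth.

The input length is $\lambda=O(\ell)$, so $q^\lambda$ is polynomial in $n$. All probabilities above can be computed, and (5) can be checked, by enumeration. ∎

## V. Polarization with Linear-Size Circuits

A *source* is a pair $(X,S)$ of a bit and finite side information. Given $N$ independent copies and a matrix $T$ with $N$ columns, we write

$$V=TX^N,\qquad H_i=\mathbb H(V_i\mid V^{i-1},S^N).$$

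We call an invertible $T$ *tractable* if, for independent input bits with arbitrary rational probabilities, the probability of any prefix of the output can be computed exactly. The time must be polynomial in $n$ and in the length of the given numbers.

### A. A Kernel of Logarithmic Length

**Proposition 3.** *For every source, there is a tractable $G\in\mathbb F_2^{\ell\times\ell}$ with a circuit of size $O(\ell)$ such that $\min\{H_i,1-H_i\}\le\ell^{-11}$ for all but at most $\mu:=25\sqrt\ell\log\ell$ indices. The random choice below succeeds with probability $1-o(1)$, uniformly over sources.*

*Proof:* Draw $A\in\mathbb F_2^{2\ell\times\ell}$ by (F1), and let $A_k$ consist of its first $k$ rows. Put $h=\mathbb H(X|S)$ and $I=-\log P_{X^\ell|S^\ell}(X^\ell|S^\ell)$. Two distinct inputs collide under $A_k$ with probability $2^{-k}$. By Jensen's inequality,

$$\mathbb E_A\,\mathbb H(A_kX^\ell|S^\ell)\ge-\mathbb E\log(2^{-I}+2^{-k}).$$

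For the entropies $H_i$ belonging to $A$, the chain rule now gives

$$\mathbb E_A\sum_{i\le k}(1-H_i)\le\mathbb E\log(1+2^{k-I}),\qquad \mathbb E_A\sum_{i>k}H_i\le\mathbb E\log(1+2^{I-k}).\tag{6}$$

The variable $I$ is a sum of $\ell$ independent nonnegative terms of mean $h$. Each term exceeds $a$ with probability at most $2^{1-a}$. Hence there is an absolute constant $C$ with

$$\mathbb E\,2^{\pm s(I-\ell h)}\le2^{Cs^2\ell}\qquad(0<s\le\tfrac14).$$

Take $s=\ell^{-1/2}$ and $\Delta=12\sqrt\ell\log\ell$, and use $\log(1+z)\le2z^s/s$. The first bound in (6) for $k=\lfloor\ell h-\Delta\rfloor$ and the second for $k=\lceil\ell h+\Delta\rceil$ are then at most

$$\frac2s\,2^{Cs^2\ell-s\Delta}=O(\ell^{-11.5}).$$

The first sum is empty if its $k$ is not positive. By Markov's inequality, both sums are at most $\ell^{-11}$ with probability $1-o(1)$. At most $2\Delta+2\le\mu$ indices lie in neither sum.

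The matrix $A$ is injective with probability at least $1-2^{-\ell}$. Delete each row that depends linearly on earlier rows. This leaves an invertible matrix $G$ and does not change the remaining $H_i$. Tractability follows by enumerating the $2^\ell\le2n$ inputs. ∎

### B. Kernels for Nearly Polarized Sources

Repeating $G$ on all bits would take a superlinear number of gates. The next two kernels finish almost all of the nearly polarized bits in one step. Put $K=\ell^4$.

**Proposition 4.** *There are $r\le25\ell$ and tractable matrices $G_0,G_1\in\mathbb F_2^{K\times K}$ with circuits of size $O(K)$ such that the following holds for every source.*

- *If $\mathbb H(X|S)\le\ell^{-10}$, then $G_0$ gives $\sum_{i>r}H_i\le n^{-12}$.*
- *If $\mathbb H(X|S)\ge1-\ell^{-10}$, then $G_1$ gives $\sum_{i\le K-r}(1-H_i)\le n^{-12}$.*

*Proof:* Put $\tau=\lceil3\ell/\log\ell\rceil$, so that $\ell^{-\tau}\le n^{-3}$. Draw a $25\ell\times K$ matrix by (F1). The probability that it annihilates some nonzero vector of weight at most $2\tau$ is at most

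$$(K+1)^{2\tau}2^{-25\ell}=2^{-\ell+o(\ell)}.$$

Fix a matrix for which this does not happen. Row reduction, deletion of zero rows and a column permutation give a matrix $[A\mid I_r]$. This costs $O(\ell^2)$ further gates. For $x'\in\mathbb F_2^{K-r}$ and $x''\in\mathbb F_2^r$, define

$$G_0(x',x'')=(Ax'+x'',\,x'),\qquad G_1(x',x'')=(x'+A^{\mathsf T}x'',\,x'').$$

Both maps are invertible, and by (F2) both have size $O(K)$. Prefix probabilities for $G_0$ are computed by dynamic programming over the $2^r$ partial syndromes, as in [19]. For $G_1$, we sum over the $2^r$ values of $x''$, given which the output bits are independent. Both maps are therefore tractable.

*Low entropy:* The best guess of $X$ from $S$ is wrong with probability at most $\mathbb H(X|S)\le\ell^{-10}$. More than $\tau$ of the $K$ independent guesses are wrong with probability at most $(K\ell^{-10})^\tau\le n^{-18}$. Otherwise, the first $r$ outputs of $G_0$ identify the errors. Fano's inequality gives the claim.

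*High entropy:* Put $\rho=\mathbb E[(1-2\Pr(X=1|S))^2]$. Pinsker's inequality gives $\rho\le2\ell^{-10}$. A nontrivial parity of the first $K-r$ outputs of $G_1$ has a coefficient vector $(w,Aw)$ with $w\neq0$. This vector is annihilated by $[A\mid I_r]$, so its weight exceeds $2\tau$. By Parseval's identity, the conditional $\chi^2$-divergence of these outputs from uniform, averaged over $S^K$, is at most

$$\sum_{j>2\tau}\binom Kj\rho^j\le\sum_{j>2\tau}\ell^{-5j}\le n^{-30}.$$

The claim follows from $\mathbb D\le\log(1+\chi^2)$. ∎

### C. The Transform

**Proposition 5.** *Define $\theta$ by $\ell^\theta=2\mu$, so that $\theta=\frac12+o(1)$. For every source and every $1\le N\le n$, there are a tractable $T\in\mathbb F_2^{N\times N}$ with a circuit of size $O(N)$ and a partition $\mathcal U\cup\mathcal D\cup\mathcal M$ of its output indices such that*

$$\sum_{i\in\mathcal U}(1-H_i)+\sum_{i\in\mathcal D}H_i\le Nn^{-12},\qquad|\mathcal M|\le\ell^5N^\theta.\tag{7}$$

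*Proof:* We use the following operation. Arrange the bits in rows, apply a kernel to each row, apply an invertible transform to each resulting column, and list the outputs column by column. The outputs preceding a column determine all earlier columns. The entries of that column are therefore independent copies of a new source. Its side information consists of the old side information of a row and the earlier entries of that row.

If $N<\ell K=\ell^5$, take the identity and put all indices in $\mathcal M$. Otherwise, set aside fewer than $\ell K$ bits so that the remaining number is divisible by $\ell K$. The bits set aside are listed last and go to $\mathcal M$.

Apply $G$ from Proposition 3 to rows of length $\ell$. Label all but at most $\mu$ columns as *low* or *high*, where these labels guarantee a conditional entropy of at most $\ell^{-10}$ or at least $1-\ell^{-10}$, respectively. Treat the columns as follows.

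- An unlabeled column is transformed recursively.
- A low column is arranged in rows of length $K$, and $G_0$ is applied. The first $r$ new columns are transformed recursively. The others are left unchanged and go to $\mathcal D$.
- A high column is arranged in the same way, and $G_1$ is applied. The last $r$ new columns are transformed recursively. The others are left unchanged and go to $\mathcal U$.

*Size:* This step uses $O(N)$ gates. The recursive calls have total length at most $(\mu/\ell+r/K)N\le N/2$. The total size is thus $O(N)$.

*Entropies:* Each use of $G_0$ or $G_1$ on a row contributes at most $n^{-12}$ to the first bound in (7). Each use finishes at least one index, so there are at most $N$ uses.

*Unpolarized indices:* The second bound in (7) is clear for $N<\ell^5$. For larger $N$, induction gives

$$\begin{aligned}|\mathcal M|&\le\ell^5+\mu\,\ell^5(N/\ell)^\theta+\ell r\,\ell^5(N/\ell^5)^\theta\\&\le\ell^5N^\theta\Bigl[\tfrac12+(1+\ell r)\ell^{-5\theta}\Bigr]\\&\overset{(a)}{\le}\ell^5N^\theta,\end{aligned}$$

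where (a) uses $\theta\ge\frac12$ and $r\le25\ell$.

*Tractability:* A prefix consists of complete columns and at most one incomplete column. Invert the transforms of the complete columns. The prefix probabilities of the row kernel then give the probability of these columns. If it is positive, they also give the conditional probabilities of the entries of the next column, which are conditionally independent. Only that column needs a recursive call. Every number passed down is a ratio of probabilities of events under the original product distribution, so it has polynomial length in lowest terms. ∎

## VI. Smooth b2b Matching: Code Construction

### A. Segments

A *block* consists of $\lambda$ symbols. A *segment* $y$ consists of $\nu$ blocks, where $\nu\lambda\le n$. Let $u(y)\in\mathbb F_2^{\nu\ell}$ be the result of applying $g$ to each block. Let $x(y)$ be the binary representation of $y$ with $\lceil\log q\rceil$ bits per symbol.

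Write $x(Y)$ as an array with one row per block. Each column consists of $\nu$ independent copies of a source, whose side information is the value of $g$ and the earlier bits of the block. Apply Proposition 5 to each column and concatenate the results.

This gives an invertible linear image $V$ of $x(Y)$, computed by $O(\nu\ell)$ gates, and index sets $\mathcal U,\mathcal D,\mathcal M$. With $H_i=\mathbb H(V_i|V^{i-1},u(Y))$, the bounds (1) and (7) yield

$$\nu\ell-\mathbb H(u(Y))+\sum_{\mathcal U}(1-H_i)+\sum_{\mathcal D}H_i\le n^{-10},\tag{8}$$

$$|\mathcal M|\le\Gamma:=\lambda\lceil\log q\rceil\ell^5n^\theta=n^{1/2+o(1)}.$$

Since $\nu\lambda\mathbb H(\hat P)=\mathbb H(u(Y))+\sum_iH_i$, it follows that

$$-n^{-10}\le\nu\lambda\mathbb H(\hat P)-\nu\ell-|\mathcal U|\le\Gamma+1.\tag{9}$$

Let $\sigma$ be the linear map $x\mapsto V_{\mathcal U}$.

**Proposition 6.** *There is a polynomial-time sampler that, on input $(u,s)$, either fails or returns a segment $y$ with $u(y)=u$ and $\sigma(x(y))=s$. For uniform $(u,s)$, its output is within total variation distance $2n^{-5}$ of $\hat P^{\nu\lambda}$, where failure counts as a separate outcome.*

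*Proof:* Generate $V$ in order. For $i\in\mathcal U$, copy the next bit of $s$. For every other $i$, draw $V_i$ from its true conditional distribution given $u$ and $V^{i-1}$. Fail as soon as the values chosen have true probability zero. A completed $V$ then corresponds to a unique segment with the required properties.

Given $u$ and the earlier columns, the entries of the current column are independent. Their probabilities are found by enumerating $\mathcal Y^\lambda$. Tractability then gives the conditional distribution of $V_i$ in polynomial time.

By the chain rule, the I-divergence of the true distribution of $(u,V)$ from the sampled one is

$$\nu\ell-\mathbb H(u(Y))+\sum_{\mathcal U}(1-H_i)\le n^{-10}.$$

Pinsker's inequality bounds the total variation distance by $n^{-5}$. Rounding each conditional probability to $7\ell$ binary digits adds $O(n^{-6})$. ∎

### B. Masking

The map $\sigma$ need not be smooth, and we now repair this. By inserting copy gates, we may assume that every output is read from a gate and that every input or gate is used at most twice. A use as an output counts toward this limit. The circuit then has at most $c_0\nu\ell$ gates for a constant $c_0$. We may enlarge it by unused gates that have no predecessors and value zero.

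**Proposition 7.** *Suppose such a circuit for $\sigma$ has $w$ gates, and let $c(x)\in\mathbb F_2^w$ list their values. There are a $3$-smooth linear map $\Psi$ and an invertible linear map $\Lambda$ such that*

$$\Psi(z,x)=\Lambda\bigl(z+c(x),\,\sigma(x)\bigr)\qquad\text{for all }x\text{ and all }z\in\mathbb F_2^w.\tag{10}$$

*Proof:* Write $a\to v$ if $a$ is a predecessor of gate $v$, and let $v_j$ be the gate of the $j$th output. Define $\Psi(z,x)=(z',b)$ by

$$z'_v=z_v+\sum_{\text{gates }a\to v}z_a+\sum_{\text{inputs }a\to v}x_a,\qquad b_j=z_{v_j}.$$

Each variable occurs at most three times, so $\Psi$ is $3$-smooth. Put $e=z+c(x)$. The gate equations give

$$z'_v=e_v+\sum_{\text{gates }a\to v}e_a,\qquad b_j=e_{v_j}+\sigma_j(x).$$

This system in $(e,\sigma(x))$ is triangular with unit diagonal, and it defines $\Lambda$. ∎

### C. Code Construction

Put $\kappa=\lceil3c_0\rceil$. Write

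$$\lfloor n/(\kappa\lambda)\rfloor=\nu_1+\dots+\nu_F,$$

where each $\nu_t$ is half of what remains, rounded up. Then $F\le\ell+1$, $\nu_F=1$, and $\nu_t\le3\nu_{t+1}$.

*Frame* $t$ consists of $\kappa$ segments $y_{t,1},\dots,y_{t,\kappa}$ of $\nu_t$ blocks each. The fewer than $\kappa\lambda$ remaining symbols form the *tail*. We write $\sigma_t$ and $\mathcal U_t$ for the objects of Sec. VI-A with $\nu=\nu_t$. Note that $\mathcal U_F$ is empty, because columns of length one belong to $\mathcal M$. Define

$$u_t=\bigl(u(y_{t,1}),\dots,u(y_{t,\kappa})\bigr).$$

For $t<F$, the word $u_{t+1}$ has $\kappa\nu_{t+1}\ell\ge c_0\nu_t\ell$ bits. Pad the circuit of $\sigma_t$ to exactly this many gates, and let $\Psi_t,\Lambda_t,c_t$ be as in Proposition 7.

*Core decoder:* For each $t<F$, compute

$$z_{t,0}=u_{t+1},\qquad(z_{t,j},b_{t,j})=\Psi_t\bigl(z_{t,j-1},x(y_{t,j})\bigr),\quad j=1,\dots,\kappa.\tag{11}$$

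The output is

$$\varphi^\circ(y)=\Bigl(u_1,\ (b_{t,1},\dots,b_{t,\kappa},z_{t,\kappa})_{t<F}\Bigr).$$

Its length is

$$m=\kappa\sum_{t=1}^F(\nu_t\ell+|\mathcal U_t|).\tag{12}$$

By (9), $m\le n\mathbb H(P)+1$.

*Core encoder:* Parse the message in the same format. In particular, it prescribes $u_1$. For $t=1,\dots,F-1$, and within each frame for $j=\kappa,\dots,1$, do the following.

1. Compute $(e,s)=\Lambda_t^{-1}(z_{t,j},b_{t,j})$.
2. Run the sampler on the $j$th part of $u_t$ and on $s$, obtaining $y_{t,j}$.
3. Put $z_{t,j-1}=e+c_t(x(y_{t,j}))$.

After frame $t$, prescribe $u_{t+1}=z_{t,0}$. Sample the segments of frame $F$ from $u_F$ alone, and draw the tail iid from $\hat P$. If a sampler fails, record the failure and continue with a fixed segment.

### D. The Escape Code

Failures are handled by a second code, whose words are far from the typical ones. Let $a^*$ be a most probable letter, and let $N^*(y)$ count its occurrences in $y$. Since $P$ is non-uniform, $P(a^*)=1/q+3\gamma$ for some $\gamma>0$, and $\mathbb H(P)<\log q$.

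Choose constants $k_0,n_0$ with $k_0/n_0>\mathbb H(P)$ such that at least $2^{k_0}$ words of length $n_0$ contain all letters equally often. The *escape encoder* pads the message and maps it, $k_0$ bits at a time, to $\lfloor n/n_0\rfloor$ such words. It fills the remaining positions with a fixed letter. Its outputs satisfy $N^*(y)\le n(1/q+\gamma)$. The wordwise inverse $\varphi^*$, with unused words decoded as zero, is $k_0$-smooth.

The final encoder $f_n$ sends the core output $y$ if no failure occurred and $N^*(y)\ge n(1/q+2\gamma)$. Otherwise, it uses the escape encoder.

The final decoder computes

$$k(y)=\Bigl\lceil m\,\frac{N^*(y)-n(1/q+\gamma)}{\gamma n}\Bigr\rceil$$

and clips this value to $[0,m]$. It takes the first $k(y)$ bits from $\varphi^\circ(y)$ and the remaining bits from $\varphi^*(y)$.

### E. The Role of $\kappa$ and $F$

The extractor supplies fewer masks than one circuit for a whole frame would need. We therefore pass the same masks through $\kappa$ smaller circuits. This costs a factor $3^\kappa$ in smoothness, which is a constant.

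The $F$ frames remove a circularity: the encoder learns the masks of a frame only after it has sampled that frame, and it then stores them in the next one. The decoder reads the masks directly from the received symbols. For this reason, errors do not travel along the chain.

## VII. Smooth Matching: Analysis

Subsections A–E prove Theorem 1, and Subsection F proves Theorem 2.

### A. Probability of Error

Suppose no sampler fails. By Proposition 6, every segment has the prescribed values of $u$ and $\sigma_t$. By (10), the words computed by the encoder satisfy (11). Hence $\varphi^\circ(y)$ is the message.

If the core output is sent, then $k(y)=m$. If an escape word is sent, then $k(y)=0$. Decoding is correct in both cases.

### B. Error Propagation

Change one symbol in frame $t$. This changes at most $\lceil\log q\rceil$ bits of one word $x(y_{t,j})$ and at most four bits of $u_t$. The former enter only the computation (11) for frame $t$. The latter enter only the computation for frame $t-1$, or are output directly if $t=1$. Each computation has $\kappa$ steps, and each step is $3$-smooth. The tail is ignored. Thus $\varphi^\circ$ is smooth with constant $3^\kappa(4+\lceil\log q\rceil)$.

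One symbol changes $k(y)$ by at most $m/(\gamma n)+1\le(\log q)/\gamma+1$. By the triangle inequality, $\varphi_n$ is $L$-smooth with

$$L=3^\kappa(4+\lceil\log q\rceil)+k_0+\frac{\log q}\gamma+1 .$$

None of these terms depends on $n$.

### C. Informational Divergence

At any stage of the core encoder, define the *pool* as the unread part of the message, the unread parts of the current $u_t$, and the current word $z_{t,j}$. We claim that the pool is uniform and independent of all earlier sampler calls.

This holds initially. In step 1, the invertible map $\Lambda_t^{-1}$ preserves uniformity. Step 2 consumes $s$ and one part of $u_t$, and it does not use $e$. Thus $e$ is still uniform and independent of this call, of the earlier calls, and of the rest of the pool. The same is then true of $e+c_t(x(y_{t,j}))$, which proves the claim by induction.

It follows that the sampler calls are independent and have uniform inputs. There are $\kappa F=O(\log n)$ of them. By Proposition 6 and the choice of $\hat P$, the core output can be coupled with a sample of $P^n$ so that, with probability at least $1-n^{-4}$, no failure occurs and the two are equal. By Hoeffding's inequality, a sample of $P^n$ violates the condition on $N^*$ with exponentially small probability. Hence $Q:=P_{\tilde Y^n}$ is within total variation distance $\delta\le2n^{-4}$ of $P^n$.

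Summing only over those $y$ with $Q(y)>P^n(y)$, we obtain

$$\begin{aligned}\mathbb D(Q\Vert P^n)&\le\sum(Q-P^n)\log\frac Q{P^n}+\sum P^n\log\frac Q{P^n}\\&\overset{(a)}\le\delta n\log\frac1p+\delta\log e\\&\le n^{-2},\end{aligned}$$

where (a) uses $P^n(y)\ge p^n$ and $\ln z\le z-1$.

### D. Rate

Summing (9) over all segments and using (12) gives

$$n\mathbb H(P)-m\le\kappa F(\Gamma+1)+\kappa\lambda\log q+o(1)=n^{1/2+o(1)}.$$

If the coins are fixed, the encoder is one-to-one, and its I-divergence equals $\mathbb E[-\log P^n(f_n(B^m))]-m$. By the total variation bound in Subsection C, the average of this quantity over the coins is $n\mathbb H(P)-m+o(1)$. At least half of all coin sequences therefore give an I-divergence of at most $n^{1/2+o(1)}$.

### E. Complexity

The description consists of the table of $g$ and of the kernels and labels in the recursion of Proposition 5. That recursion has $O(n)$ calls in total. The core decoder uses one table look-up per block and $O(n)$ XOR gates. The encoder solves linear systems and runs the sampler $O(\log n)$ times. Both maps, including the escape code, run in polynomial time.

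For the design, Propositions 2 and 4 already give efficient random choices. It remains to find $G$ and the labels in each recursive call, which we do from the top down.

Draw $G$ as in Proposition 3. Each $H_i$ is the expected binary entropy of a posterior probability. This posterior is a function of at most $n$ iid symbols, and it is computed exactly from the prefix probabilities of $G$ and of the kernels already chosen. By Hoeffding's inequality, $n$ simulations estimate $H_i$ within $\ell^{-11}$, except with probability smaller than any inverse polynomial in $n$.

Label a column if its estimate is within $2\ell^{-11}$ of $0$ or $1$. Such a label is valid because $3\ell^{-11}\le\ell^{-10}$. Accept $G$ if at most $\mu$ columns remain unlabeled. Each trial is accepted with probability $1-o(1)$. With up to $n$ trials per call, a union bound shows that the whole design succeeds with probability $1-o(1)$. This completes the proof of Theorem 1. ∎

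### F. Source Coding

Use the core decoder as a compressor, with $\sigma$ enlarged to $x\mapsto V_{\mathcal U\cup\mathcal M}$. This map still has $O(\nu\ell)$ gates. Append the binary representation of the last frame and of the tail. The result is smooth as in Subsection B. By (9), its length is at most $n\mathbb H(P)+n^{1/2+o(1)}$.

The decompressor follows the steps of the core encoder. It now receives all bits in $\mathcal U\cup\mathcal M$, and it sets each bit in $\mathcal D$ to its more probable value. Under $\hat P$, the probability that a given decision is the first wrong one is at most the corresponding $H_i$. By (8), the error probability under $P$ is at most

$$\kappa Fn^{-10}+n^{-5}\le n^{-2}.$$

No escape code is used, so $P$ may also be uniform. The running times are as in Subsection E. This proves Theorem 2. ∎

*Remark:* The constant $L$ and the degrees of the polynomials are large, and the $o(1)$ term decays slowly. We make no claim about practical block lengths. Also, Proposition 1 concerns vanishing unnormalized I-divergence. One-to-one binary matchers without a smoothness constraint reach an I-divergence of order $\log n$ [4]. We do not know whether a polynomial-time matcher with a smooth decoder can do so.
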